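\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Optimal Connectivity for the Convergence of Wide ReLU Networks:\\ A Kraft Inequality for Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wiring of a deep network affects how fast gradient descent trains it. Existing theory compares given wirings, but it does not say which one is best. We solve this design problem, up to absolute constants, for wide ReLU networks trained with one tuned learning rate. The search space consists of directed acyclic graphs of depth at most $L$, with any number of layers and skip connections and any positive edge multipliers. We prove that each such graph is matched, on all datasets simultaneously, by a \emph{dyadic ladder}: a chain that receives its input again at positions $2,4,8,\dots$ counted from the output. This gives a formula for the optimal condition number of the neural tangent kernel on every dataset. The key step is a Kraft-type inequality that every graph obeys and that ladders attain. As a consequence, one fixed ladder is within a factor $O(\sqrt{\log L})$ of the best graph on every dataset, and no fixed graph has a better guarantee. For $N$ well-separated inputs and at most $s$ merges per path, the optimal condition number is $1+\Theta(NL^{-1+4^{-s}})$. Stacks of cells from a fixed finite family stay at $\Omega(N)$ at every depth.
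\end{abstract}

\section{Introduction}

Deep networks can be wired in a vast number of ways, and neural architecture search (NAS) is used to choose among them. Chen, Huang, Gong, Hanin and Wang~\cite{source} proposed to make this choice through convergence theory. They describe an architecture as a directed acyclic graph (DAG) whose edges are layers or skip connections. By following a kernel through the graph, they rank three example DAGs according to an upper bound on its least eigenvalue. From this they extract two statistics, effective depth and effective width, which help to discard poor candidates.

The question behind their work is how connectivity should be designed. Later results concern particular families, or give guarantees for a given graph. To our knowledge, none identifies an optimal graph or proves a matching limit over all graphs. We address two questions.
\begin{enumerate}
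\item[\textbf{Q1:}] Among all DAGs of depth $L$, which converges fastest on a given dataset, and how fast?
\item[\textbf{Q2:}] How much can a search gain over a fixed design, and how many connections are needed?
\end{enumerate}

For a wide network with a tuned learning rate, the worst-case number of gradient steps is proportional to the condition number $\kappa$ of the neural tangent kernel (NTK). On $N$ samples, $\kappa$ tends to $1+N/3$ with depth for both plain and residual ReLU networks~\cite{xiao}. We show that connectivity alone can bring it down to order $1+N/L$ on well-separated data, and we determine the optimum on all other datasets as well.

The mechanism is a trade-off. A skip connection from the input restores the angle between two samples. This decorrelates their ReLU gates downstream, and therefore their gradients in all earlier layers. The same connection also diverts part of the gradient from those layers. Pairs of samples at different distances need different connections, so the distance scales compete for one budget. We prove that this budget binds every DAG. Our contributions are the following.
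\begin{itemize}[leftmargin=*]
\item We prove a Kraft-type inequality for all DAGs (Theorem~\ref{thm:kraft}). We deduce that dyadic ladders are optimal up to a constant, and we compute the optimum on every dataset (Theorem~\ref{thm:main}).
\item We show that the price of ignoring the data when choosing the graph is $\Theta(\sqrt{\log L})$ (Theorem~\ref{thm:universal}).
\item We find the sharp trade-off between the number of merges and the convergence rate (Theorem~\ref{thm:sparse}). We also show that stacking fixed cells cannot approach the optimum (Proposition~\ref{prop:cells}).
\end{itemize}

\section{Related works}

\subsection{Convergence and conditioning of wide networks}
The kernel description of training is due to~\cite{jacot,du}, and was extended to general architectures in~\cite{yang,zhudag}. The condition number of deep chains is studied in~\cite{xiao,liu,terjek}. The last of these works uses inverse-distance matrices, which are related to our kernel $R_L$. Centered activations can drive $\kappa$ to one~\cite{agarwal}. We keep the ReLU and vary only the graph. We use the classical decay of angles along a ReLU chain~\cite{hayou,xiao}. Expansions of the NTK at $\pm1$ were used at fixed depth in~\cite{chenxu,bietti}, and~\cite{chenxu} combines them with the singularity analysis of~\cite{flajolet}. We make that method uniform over depth and over graphs.

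\subsection{Placement of skip connections}
Residual networks were interpreted as collections of paths in~\cite{veit}. Eigenvalue bounds for networks with skips around single layers or blocks appear in~\cite{barzilai,zhunas}. For deep linear networks,~\cite{ancre} proves that moving one shortcut can turn a sublinear rate into a linear one, and leaves nonlinear networks open. Feeding the input to hidden layers is a known remedy for the collapse of deep priors~\cite{neal,duvenaud,perlino}, and skips with power-of-two lengths were proposed in~\cite{logdense}. What is new here is the choice of positions and weights, and the proof that no other graph does better.

\subsection{Theory-guided architecture search}
The NTK condition number is a standard training-free score in NAS~\cite{tenas}, typically applied to spaces of stacked cells~\cite{nb201}. Path lengths are used to filter graphs in~\cite{source} and to set learning rates in~\cite{scaling}. We minimize this score over the whole DAG space.

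\section{The fastest topology: convergence analysis over all connectivity patterns}

The letters $c,C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are positive and absolute. In particular, they do not depend on the graph, the depth, the dataset or its dimension. Throughout, $L\ge8$ and $J=\lfloor\log_2L\rfloor$.

\subsection{Problem setup and notations}

A \emph{dataset} $\cX$ consists of $N$ distinct unit vectors $\bm x_i$. For a function $g$ on $[-1,1]$, let $g[\cX]$ be the matrix with entries $g(\langle\bm x_i,\bm x_j\rangle)$. We write $\delta(z)=\sqrt{1-z}$ and $z_+=\max(z,0)$. A \emph{generating function} is a power series with nonnegative coefficients that sum to one.

We use the model of~\cite{source}, with edge multipliers added. An \emph{architecture} $G$ is a finite DAG in which every node lies on a path from the input $0$ to the output $H$. Each edge $e$ is a layer or a skip connection. It has a tail $e^-$ and a fixed multiplier $w_e>0$. At width $m$, the network computes
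\[
\bm X^{(0)}=\frac{\bm U\bm x}{\sqrt m},\qquad
\bm X^{(v)}=\sum_{e\text{ into }v}w_e\,\rho_e(\bm X^{(e^-)}),\qquad u=\bm a^\top\bm X^{(H)}.
\]
For a skip, $\rho_e$ is the identity. For a layer, $\rho_e(\bm X)=\sqrt{2/m}\,\sigma(\bm W_e\bm X)$, where $\sigma$ is the ReLU. All entries of $\bm U,\bm W_e,\bm a$ start as independent standard Gaussians. The embedding $\bm U$ is frozen. The other parameters are trained by gradient descent on $\frac12\|\bm y-\bm u\|^2$ with one learning rate $\eta$.

The \emph{depth} of $G$ is the largest number of layers on a path, plus one for the readout. We require every input--output path to contain a layer. This rules out linear bypasses: a linear model has $\kappa=1$ on orthonormal data.

\begin{definition}[Ladder]
Number the nodes of a chain by their position $t=1,\dots,L$, so that $1$ is the output and $L$ is the input. A \emph{ladder} computes
\[
\bm X_t=\sqrt{1-\epsilon_t}\,\sqrt{2/m}\,\sigma(\bm W_t\bm X_{t+1})+\sqrt{\epsilon_t}\,\bm X_L\qquad(t<L),
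\]
where $\epsilon_t\ge0$, $\sum_t\epsilon_t\le\frac12$, and $\epsilon_t=0$ unless $2\le t\le L/2$. It is \emph{dyadic} if $\epsilon_t=0$ unless $t$ is a power of two.
\end{definition}

\subsection{Preliminary: the convergence rate is set by the NTK condition number}

\begin{lemma}[Wide Limit]\label{lem:dyn}
Fix $G$, $\cX$, the labels $\bm y$, the rate $\eta$ and a number of steps $k$. As $m\to\infty$, the Gram matrix of the parameter gradients converges to a deterministic matrix $\Theta_G[\cX]$, and
\[
\bm y-\bm u(k)-(\bm I-\eta\Theta_G[\cX])^k(\bm y-\bm u(0))\to0\quad\text{in probability}.
\]
\end{lemma}

This is standard, and Appendix~\ref{app:prelim} gives the argument for DAGs. Let $\kappa(G,\cX)\in[1,\infty]$ be the condition number of $\Theta_G[\cX]$. Then $\min_\eta\|\bm I-\eta\Theta_G[\cX]\|=(\kappa-1)/(\kappa+1)$. With the best learning rate, the number of steps needed to halve every residual is therefore $\asymp\kappa$. The design problem is to find
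\[
\kappa_L^*(\cX)=\inf\{\kappa(G,\cX):G\text{ has depth at most }L\}.
\]

\subsection{How does the NTK propagate through a DAG?}

A layer acts on correlations through
\[
f(z)=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi},\qquad f'(z)=1-\frac{\arccos z}{\pi}.
\]
Both are generating functions. We write $f^k$ for the $k$-fold composition. Let $K_v(z)$ be the limiting inner product of the features at node $v$, for two inputs with inner product $z$. Put $q_v=K_v(1)$ and $F_v=K_v/q_v$.

\begin{lemma}[Propagation]\label{lem:walk}
There are $\alpha_v,\beta_v,p_{ve}\ge0$, where $e$ ranges over layers, such that $\alpha_H=0$ and
\begin{equation}\label{eq:F}
F_v(z)=\alpha_vz+\beta_v+\sum_ep_{ve}f(F_{e^-}(z)),\qquad\alpha_v+\beta_v+\sum_ep_{ve}=1.
\end{equation}
Start a random walk at $V_1=H$. From node $v$, it crosses the layer $e$ and moves to $e^-$ with probability $p_{ve}$. It stops \emph{at the input} with probability $\alpha_v$, and it is \emph{killed} with probability $\beta_v$. Let $V_1,\dots,V_n$ be the visited nodes. Then $n$ is at most the depth of $G$, and
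\begin{equation}\label{eq:T}
T(z):=\frac{\Theta_G(z)}{q_H}=\E\sum_{t=1}^nF_{V_t}(z)\prod_{r=2}^tf'(F_{V_r}(z)).
\end{equation}
\end{lemma}

The terms $\beta_v$ come from the nonzero mean of ReLU outputs. They are omitted in~\cite{source}, but they affect the top eigenvalue, so we keep them. Put
\[
D=T(1)=\E n,\qquad h_G=T/D.
\]
Here $D-1$ is a weighted version of the effective depth of~\cite{source}. The function $h_G$ is a generating function, and it gives the correlation between the gradients of two samples. The condition number of $h_G[\cX]$ is $\kappa(G,\cX)$.

The bottom of the spectrum is governed by the kernel
\[
R_L(z)=\frac1{1+L\sqrt{1-z}}.
\]

\begin{lemma}[Least Eigenvalue]\label{lem:min}
For every dataset, $R_L[\cX]$ is positive definite. Every architecture of depth at most $L$ satisfies $\lmin(h_G[\cX])\lesssim\lmin(R_L[\cX])$. Every ladder of depth $L$ satisfies $\lmin(h_G[\cX])\asymp\lmin(R_L[\cX])$.
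\end{lemma}

The top of the spectrum depends on how small the gradient correlations can be made. The next theorem shows that a pair with $\delta(z)=2^{-j}$ always has correlation $\gtrsim2^j/L$. It also shows that no graph can approach this bound at many scales at once.

\begin{theorem}[Kraft Inequality for Connectivity]\label{thm:kraft}
Every architecture of depth at most $L$ satisfies
\[
\sum_{j=0}^J\left(\frac{2^j/L}{h_G(1-4^{-j})}\right)^2\le C.
\]
\end{theorem}

\subsection{Which DAG converges fastest?}

As with Kraft's inequality for prefix codes, every way of spending the budget can be realized. Let $\omega$ be a probability vector on $\{0,\dots,J\}$. Let $j(z)$ be the largest $j\le J$ with $\delta(z_+)\le2^{-j}$, and define
\[
\tau_j=\frac{2^j}{\sqrt{\omega_j}}\in[1,\infty],\qquad
M_\omega(z)=\min\Big\{1,\frac{\tau_{j(z)}}L\Big\},\qquad
\kappa_\omega(\cX)=\frac{\lmax(M_\omega[\cX])}{\lmin(R_L[\cX])}.
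\]
Let $G_\omega$ be the dyadic ladder with weights
\[
\epsilon_t=\frac14\sum_{j:\,\tau_j\le t}\frac{\omega_j\tau_j}{t},\qquad t=2,4,\dots,2^{J-1}.
\]
These weights sum to at most $\frac12$, because $\tau_j/t$ sums to at most $2$ over the powers of two $t\ge\tau_j$.

\begin{lemma}[Attainment]\label{lem:attain}
Suppose a ladder $G$ has $\epsilon_t\ge\omega_j\tau_j/(9t)$ for all $j$ and all $t\in\{2,4,\dots,2^{J-1}\}$ with $t\ge\tau_j$. Then $|h_G(z)|\lesssim M_\omega(z)$ on $[-1,1]$.
\end{lemma}

\begin{theorem}[Optimal Connectivity]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every architecture $G$ of depth at most $L$, there is an $\omega$ such that $\kappa(G,\cX)\ge c\,\kappa_\omega(\cX)$ for all datasets $\cX$.
\item For every $\omega$, we have $\kappa(G_\omega,\cX)\le C\kappa_\omega(\cX)$ for all datasets $\cX$.
\end{enumerate}
Thus each architecture is matched up to an absolute constant, on all datasets simultaneously, by a single dyadic ladder, and
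\[
\kappa_L^*(\cX)\asymp\inf_\omega\kappa_\omega(\cX).
\]
\end{theorem}

\begin{proof}
We use the fact that $\lmax(\bm A)\le\lmax(\bm B)$ for symmetric matrices with $|A_{ij}|\le B_{ij}$. With it, (ii) follows from Lemmas~\ref{lem:min} and~\ref{lem:attain}.

For (i), take $\omega_j$ proportional to the $j$-th term in Theorem~\ref{thm:kraft}. Then $\tau_j/L\lesssim h_G(1-4^{-j})$. Since $h_G$ increases on $[0,1]$, we get $M_\omega(z)\lesssim h_G(z_+)$. Lemma~\ref{lem:basic} gives $h_G\ge-\pi h_G(0)$ on $[-1,1]$, so
\[
M_\omega(z)\lesssim h_G(z)+(1+\pi)h_G(0).
\]
The Taylor coefficients of $h_G$ are nonnegative, so $h_G(0)\bm1\bm1^\top\preceq h_G[\cX]$. Hence $\lmax(M_\omega[\cX])\lesssim\lmax(h_G[\cX])$. Lemma~\ref{lem:min} completes the proof.
\end{proof}

\section{Principles of connectivity: where to skip and how often}

\subsection{One ladder is nearly optimal on every dataset}

Call a dyadic ladder \emph{uniform} if $\frac1{9J}\le\epsilon_t\le\frac1{2J}$ for $t=2,4,\dots,2^{J-1}$. Let $\kappa_R(\cX)$ be the condition number of $R_L[\cX]$.

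\begin{theorem}[The Value of Search]\label{thm:universal}
For every uniform ladder $G^\star$ and every dataset,
\[
c\,\kappa_R(\cX)\le\kappa_L^*(\cX)\le\kappa(G^\star,\cX)\le C\sqrt{\log L}\;\kappa_R(\cX).
\]
Conversely, every architecture $G$ of depth at most $L$ has a dataset with $\kappa(G,\cX)\ge c\sqrt{\log L}\,\kappa_L^*(\cX)$. Hence
\[
\inf_G\,\sup_{\cX}\frac{\kappa(G,\cX)}{\kappa_L^*(\cX)}\asymp\sqrt{\log L}.
\]
\end{theorem}

\begin{remark}
A uniform ladder can be realized with all multipliers equal to one, as in~\cite{source}. A triangle of three skips doubles a feature. Place $i$ such triangles in series after the first layer, where $2J\le4^i<8J$, and use unit skips from the input. The $r$-th of these skips then has $\alpha_v=1/(4^i+r)\in[\frac1{9J},\frac1{2J}]$ in~\eqref{eq:F}, so $T$ is the kernel of a uniform ladder.
\end{remark}

\subsection{One scale needs about $\log\log L$ skip connections}

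A \emph{merge} is a node of in-degree at least two.

\begin{theorem}[Merges versus Rate]\label{thm:sparse}
Let $s\ge0$, $N\ge2$, $0<\Delta\le1$ and $L\Delta\ge\sqrt{\log N}$. Let $G$ range over architectures of depth at most $L$ with at most $s$ merges on each path. Let $\cX$ range over datasets of $N$ points whose pairwise inner products are at most $1-\Delta^2$. Then
\[
\inf_G\,\sup_{\cX}\big(\kappa(G,\cX)-1\big)\asymp N\,(L\Delta)^{-1+4^{-s}}.
\]
This order is attained by a ladder with at most $s$ skip connections.
\end{theorem}

For constant $\Delta$, zero, one and two skips give $N$, $NL^{-3/4}$ and $NL^{-15/16}$. The constants do not depend on $s$. So $\log_4\log L+O(1)$ merges are necessary and sufficient to reach the best possible order $N/L$.

\subsection{Stacked cells and path statistics miss the optimum}

A \emph{cell} is a DAG with one entry, one exit, fixed multipliers and at least one layer. It may contain a path made only of skips, as a residual block does.

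\begin{proposition}[Stacked Cells]\label{prop:cells}
For every finite family $\mathcal F$ of cells there is $c_{\mathcal F}>0$ with the following property. Every architecture formed by joining any number of cells from $\mathcal F$ in series has $\kappa(G,\cX)\ge c_{\mathcal F}N$ on every dataset.
\end{proposition}

\begin{proposition}[Mirror Images]\label{prop:mirror}
Let $G_1$ be the chain of depth $L$ with one skip from the input to position $\lceil L^{1/4}\rceil$, with unit multipliers. Let $G_2$ be $G_1$ with all edges reversed. On $N=L$ orthonormal inputs, $\kappa(G_1,\cX)\lesssim L^{1/4}$ and $\kappa(G_2,\cX)\gtrsim L$.
\end{proposition}

These two graphs have the same multiset of path lengths. No statistic of path lengths, including effective depth and effective width, can therefore determine the convergence rate.

\section{Conclusion}

For wide ReLU networks, the search for the fastest-converging DAG reduces to a choice of about $\log_2L$ weights, and taking them all equal costs at most a factor $O(\sqrt{\log L})$. The results concern worst-case iteration counts of plain gradient descent, with the width sent to infinity first. They do not address generalization, feature learning or the cost of one step. The lower bounds do not cover changes other than connectivity, such as centering, negative multipliers or layerwise learning rates. We have not optimized the constants or run experiments.

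\appendix

\section{Proofs of Lemmas~\ref{lem:dyn} and~\ref{lem:walk}, and basic estimates}\label{app:prelim}

We use the master theorem for backpropagation in~\cite{yang}. It applies to networks built from independent Gaussian matrices and polynomially bounded coordinatewise maps, with an independent centered Gaussian readout. It states that coordinate averages of polynomially bounded functions of the forward and backward vectors converge almost surely. The limits are the Gaussian expectations obtained by treating each $\bm W_e^\top$ as independent of $\bm W_e$.

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
The weight of a path is the product of its multipliers. Let $A_{v0}$ be the total weight of the paths from $0$ to $v$ made only of skips, with $A_{00}=1$. Let $A_{ve}$ be the total weight of the paths that start with the layer $e$ and continue to $v$ by skips. With $\bm Y_e=\rho_e(\bm X^{(e^-)})$, we have $\bm X^{(v)}=A_{v0}\bm X^{(0)}+\sum_eA_{ve}\bm Y_e$.

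In the limit, the coordinates of these summands are independent. Those of $\sqrt m\bm X^{(0)}$ have mean zero, and those of $\sqrt m\bm Y_e$ have mean $\sqrt{q_{e^-}/\pi}$. Therefore
\[
K_v(z)=A_{v0}^2z+\frac1\pi\sum_{e\ne e'}A_{ve}A_{ve'}\sqrt{q_{e^-}q_{e'^-}}+\sum_eA_{ve}^2q_{e^-}f(F_{e^-}(z)).
\]
Dividing by $q_v>0$ gives~\eqref{eq:F}, with $\alpha_v=A_{v0}^2/q_v$ and $p_{ve}=A_{ve}^2q_{e^-}/q_v$. We have $A_{H0}=0$ by assumption. The layers crossed by the walk lie on one path, which gives the bound on $n$.

Let $\bm g_e=\partial u/\partial\bm Y_e$, and let $\Gamma_e$ be the limit of $\frac1m\langle\bm g_e(\bm x),\bm g_e(\bm x')\rangle$. The chain rule and the master theorem give
\[
\Gamma_e=A_{He}^2+\sum_{e'}A_{e'^-e}^2\,f'(F_{e'^-})\,\Gamma_{e'},\qquad
\Theta_G=K_H+\sum_e\Gamma_e\,f'(F_{e^-})\,K_{e^-}.
\]
Unroll this recursion. A sequence of layers $e_1,\dots,e_{t-1}$, with $v_1=H$ and $v_{i+1}=e_i^-$, contributes $q_{v_t}F_{v_t}\prod_iA_{v_ie_i}^2f'(F_{v_{i+1}})$. Since $q_{v_t}\prod_iA_{v_ie_i}^2=q_H\prod_ip_{v_ie_i}$, this is~\eqref{eq:T}.
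\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
Convergence at initialization was just shown. Consider parameters in a ball of fixed radius around their initial value. The following estimates hold in probability, uniformly on the ball, with constants that depend on the fixed quantities.

We have $\|\bm W_e\|_{\rm op},\|\bm a\|=O(\sqrt m)$. By forward induction, each $\bm X^{(v)}$ moves by $O(m^{-1/2})$ and each preactivation vector moves by $O(1)$. The initial preactivations of a layer are conditionally independent Gaussians, with a variance that has a positive limit. So $O(m^{2/3})$ of them are smaller than $m^{-1/3}$ in absolute value, and $O(m^{2/3})$ gates change in total.

The master theorem gives $\|\bm g_e\|_4^4=O(m)$ at initialization. By Cauchy--Schwarz, the restriction of $\bm g_e$ to the changed gates has norm $o(\sqrt m)$. By backward induction, each $\bm g_e$ moves by $o(\sqrt m)$. Thus the parameter gradient of $u$ moves by $o(1)$, and $u$ differs from its linearization by $o(1)$ on the ball. Finally, $\bm u(0)$ and the gradients are $O(1)$, so $k$ steps move the parameters by $O(1)$.
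\end{proof}

On $[-1,1]$, the functions $f$ and $f'$ are increasing with values in $[0,1]$, and $f(z)>z$ for $z<1$. By~\eqref{eq:F}, $F_v(z)\ge z$. With $\nu=\sqrt2/\pi$, for small complex $y$,
\begin{equation}\label{eq:exp}
\begin{gathered}
f'(1-y)=1-\nu y^{1/2}+O(|y|^{3/2}),\qquad f'(-1+y)=\nu y^{1/2}+O(|y|^{3/2}),\\
1-f(1-y)=y\big(1-\tfrac23\nu y^{1/2}+O(|y|^{3/2})\big).
\end{gathered}
\end{equation}
These are convergent series in $y^{1/2}$ with real coefficients.

\begin{lemma}[Chains]\label{lem:chain}
For $z\in[0,1]$, $\delta=\delta(z)$ and $k\ge0$,
\[
f'(z)\ge e^{-C\delta},\qquad\delta(f^k(z))\asymp\frac{\delta}{1+k\delta},\qquad\prod_{i=0}^{k-1}f'(f^i(z))\asymp(1+k\delta)^{-3}.
\]
\end{lemma}

\begin{proof}
The first bound follows from~\eqref{eq:exp} and $f'\ge\frac12$. Let $z<1$ and $\delta_i=\delta(f^i(z))$. As a function of $\delta_0\in(0,1]$, the difference $1/\delta_1-1/\delta_0$ is continuous and positive, and it tends to $\nu/3$ at zero. It is therefore $\asymp1$, which gives the second claim. By~\eqref{eq:exp}, $\log f'(f^i(z))=3\log(\delta_{i+1}/\delta_i)+O(\delta_i^2)$. Summing, and using $\sum_i\delta_i^2\lesssim1$, gives the third.
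\end{proof}

Define the random variable $S(z)=\sum_{t=1}^n\prod_{r=1}^tf'(F_{V_r}(z))$. Let $\cI$ be the event that the walk stops at the input.

\begin{lemma}\label{lem:basic}
On $[0,1]$ we have $T\ge1/\pi$ and $T\ge\E S/(2\pi)$. On $[-1,0]$ we have $T\ge-1$.
\end{lemma}

\begin{proof}
The products in~\eqref{eq:T} lie in $[0,1]$, and $\E\sum_{t\le n}\alpha_{V_t}=\Prob(\cI)\le1$. For $z\ge0$, equation~\eqref{eq:F} gives $F_v\ge(1-\alpha_v)/\pi$. Hence $T\ge F_H\ge1/\pi$ and $T\ge(\E S-1)/\pi$. Adding these two bounds gives the second claim. For $z\le0$, use $F_v\ge-\alpha_v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kraft}}

For an integer $k\ge1$, put
\[
d_k=\E[n\wedge k],\qquad d_k^\circ=\E\big[(n\wedge k)\,\bm1\{n\le2k\}\,\bm1_{\cI}\big].
\]
We first show that gradients can decorrelate within $k$ layers of the output only if enough walks reach the input within $2k$ steps.

\begin{lemma}[Short Paths Are Necessary]\label{lem:short}
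For $z\in[0,1]$ and $k\ge1$,
\[
T(z)\gtrsim d_k\exp\Big(-C\,\delta(z)\,k\sqrt{d_k^\circ/d_k}\Big).
\]
\end{lemma}

\begin{proof}
Let $\zeta_v^k$ be the probability that the walk started at $v$ visits at most $k$ nodes and stops at the input. Then $\zeta_v^0=0$ and $\zeta_v^k=\alpha_v+\sum_ep_{ve}\zeta_{e^-}^{k-1}$. We claim that
\[
F_v(z)\ge f^k(0)-(1-z)\zeta_v^k.
\]
This is clear for $k=0$. Since $f$ is increasing and $1$-Lipschitz, the claim for $k-1$ gives $f(F_{e^-})\ge f^k(0)-(1-z)\zeta_{e^-}^{k-1}$. Substituting this and $z\ge f^k(0)-(1-z)$ into~\eqref{eq:F} proves the claim for $k$.

Write $\delta=\delta(z)$. The claim and Lemma~\ref{lem:chain} give $\delta(F_v(z))\le\delta\sqrt{\zeta_v^k}+C/k$. Keep the first $n\wedge k$ terms of $S$, and apply Lemmas~\ref{lem:chain} and~\ref{lem:basic}:
\[
T(z)\gtrsim\E\big[(n\wedge k)e^{-C\delta\Sigma}\big],\qquad\Sigma=\sum_{t\le n\wedge k}\sqrt{\zeta_{V_t}^k}.
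\]
By Cauchy--Schwarz and the Markov property,
\[
\E\Sigma^2\le k\sum_{t=1}^k\Prob(t\le n<t+k,\ \cI)\le k\,d_k^\circ.
\]
Consider the probability measure with density $(n\wedge k)/d_k$. This density is at most $k/d_k$, so under it $\Sigma$ has mean at most $k\sqrt{d_k^\circ/d_k}$. Jensen's inequality for this measure finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Put
\[
\chi_k=\frac{kD}{Ld_k},\qquad\gamma_k=1-\frac{\chi_k}{\chi_{4k}}=1-\frac{d_{4k}}{4d_k}\in[0,1].
\]
The sequence $\chi_k$ is nondecreasing. Since $n\le L$, we have $\chi_L=1$ and $\chi_{4L}=4$.

The variable $(n\wedge k)-\frac14(n\wedge4k)$ is nonnegative, and it is at least $\frac12(n\wedge k)$ when $n\le2k$. Hence $d_k^\circ\le2\gamma_kd_k$.

For each $j$, let $k(j)$ be the largest $k\in\{1,4,16,\dots\}$ with $k\le L$ and $k^2\gamma_k\le4^j$. The value $k=1$ always qualifies. For $k=k(j)$, Lemma~\ref{lem:short} gives
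\[
h_G(1-4^{-j})\gtrsim\frac{d_k}D=\frac{k}{L\chi_k}.
\]
It therefore suffices to bound $\sum_j4^j\chi_{k(j)}^2/k(j)^2$.

The indices with $k(j)>L/4$ contribute at most $16\sum_{j\le J}4^j/L^2\le22$. Now fix $k\le L/4$. If $k(j)=k$, maximality gives $4^j<16k^2\gamma_{4k}$. Summing a geometric series, these indices contribute at most
\[
22\chi_k^2\gamma_{4k}\le22\chi_{16k}\gamma_{4k}=22(\chi_{16k}-\chi_{4k}),
\]
where we used $\chi_k^2\le\chi_k\le\chi_{16k}$. The sum over powers of four $k\le L/4$ telescopes, and it is at most $22\chi_{4L}=88$.
\end{proof}

\section{Proof of Lemma~\ref{lem:min}}

We reduce the lemma to estimates on Taylor coefficients. We then obtain these estimates from one complex domain that works for all graphs. Write $[z^k]g$ for the $k$-th coefficient of $g$.

\subsection{Reduction to Taylor coefficients}

Consider two properties of a generating function $g$, with absolute constants $c,C$ and an absolute integer $B\ge1$:
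\[
\text{(U)}\quad[z^k]g\le CLk^{-3/2}\ \text{ for }k\ge1,\qquad\qquad
\text{(L)}\quad[z^k]g\ge cLk^{-3/2}\ \text{ for }k\ge BL^2.
\]

\begin{lemma}\label{lem:compare}
If $g$ satisfies (U) and $\tilde g$ satisfies (L), then $\lmin(g[\cX])\lesssim\lmin(\tilde g[\cX])$ for every dataset.
\end{lemma}

\begin{proof}
For a generating function $\Psi$, the matrix $\Psi[\cX]$ is positive semidefinite with unit diagonal. The Schur product theorem, applied to $g[\cX]-\lmin(g[\cX])\bm I$, gives
\begin{equation}\label{eq:schur}
\lmin((\Psi g)[\cX])\ge\lmin(g[\cX]).
\end{equation}
Take $\Psi(z)=z^{BL^2}L^{-2}\sum_{0\le i<L^2}z^i$. The coefficient $[z^k](\Psi g)$ vanishes for $k<BL^2$ and is always at most $L^{-2}$. By (U), it is $\lesssim Lk^{-3/2}$ for $k\ge2(B+1)L^2$. So $C\tilde g-\Psi g$ has nonnegative coefficients for some $C$, and hence $(\Psi g)[\cX]\preceq C\tilde g[\cX]$.
\end{proof}

\begin{lemma}\label{lem:R}
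$R_L$ is a generating function that satisfies (U) and (L), and $R_L[\cX]$ is positive definite. If the pairwise inner products are at most $1-\Delta^2$ and $L\Delta\ge\sqrt{\log N}$, then $\lmin(R_L[\cX])\gtrsim1$.
\end{lemma}

\begin{proof}
The substitution $x=r^2$ and partial fractions give the first identity below, and the second follows from it:
\[
R_L(z)=\frac1\pi\int_0^\infty\frac{L\sqrt x}{1+L^2x}\,\frac{dx}{x+1-z},\qquad
[z^k]R_L=\frac1\pi\int_0^\infty\frac{L\sqrt x}{1+L^2x}\,\frac{dx}{(1+x)^{k+1}}.
\]
Dropping the denominator $1+L^2x$ gives (U). Restricting to $x\le1/k$ gives (L) with $B=1$.

Use the first identity with $L=1$, together with $1/(x+y)=\int_0^\infty e^{-t(x+y)}dt$. This shows that $1/(1+\sqrt y)=\int_0^\infty e^{-ty}\mu(dt)$ for $y\ge0$, where $\mu$ is a fixed probability measure with positive density. So $R_L$ is a mixture of the kernels $e^{-tL^2(1-z)}$. Their matrices are positive semidefinite and tend to $\bm I$ as $t\to\infty$, which proves positive definiteness. Under the separation assumption, their off-diagonal row sums are at most $(N-1)/N^2\le\frac14$ for $t\ge2$. Thus $\lmin(R_L[\cX])\ge\frac34\mu([2,\infty))$.
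\end{proof}

\subsection{A convex invariant domain}

The functions $f$ and $f'$ are analytic off the real rays $|z|\ge1$, and they extend continuously to the closed upper half-plane. For $0<\xi\le\frac12$, let
\[
\Omega_+=\{z:\im z\ge0,\ |z|^2\le1+2\xi\im z\}.
\]
This set is compact and convex, and it meets the real axis in $[-1,1]$. Let $\Omega$ be its union with its complex conjugate.

\begin{lemma}\label{lem:lens}
For a small absolute $\xi$, we have $f(\Omega_+)\subset\Omega_+$, and $|f'|\le1$ on $\Omega_+$.
\end{lemma}

\begin{proof}
Write $z=1-y$ with $y=re^{-i\phi}$, $r>0$ and $\phi\in[0,\pi]$. Then $z\in\Omega_+$ exactly when $r\le\psi(\phi):=2\cos\phi+2\xi\sin\phi$. This forces $\phi\le2\pi/3$, so $\re y^{1/2}\ge\frac12\sqrt r$.

\emph{Points near $1$.} Let $r\le r_0$, where $r_0<1$ is small and independent of $\xi$. By~\eqref{eq:exp}, $|f'(z)|\le1$, and $Q=(1-f(z))/y$ satisfies $|Q|\le1$. The series for $\log Q$ has real coefficients, and $|\sin(k\phi/2)|\le k\sin(\phi/2)$. Hence
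\[
\arg Q=\tfrac23\nu\sqrt r\,\sin(\phi/2)\,(1+O(\sqrt r))\in[0,\phi].
\]
So $f(z)=1-r'e^{-i\phi'}$ with $r'\le r$ and $0\le\phi'\le\phi$. The function $\psi$ is concave on $[0,\phi]$. Therefore $\psi(\phi')\ge\min\{2,\psi(\phi)\}\ge r'$, and $f(z)\in\Omega_+$.

\emph{Other points.} The coefficients of $z^0$ and $z^1$ in $f$ and in $f'$ are positive. So $|f|<1$ and $|f'|<1$ on the compact set $\{|z|\le1,\ |1-z|\ge r_0\}$. By continuity, the same holds on $\Omega_+\cap\{|1-z|\ge r_0\}$ for small $\xi$.

It remains to check that $\im f\ge0$ there. If $|\re z|\le1$, integrate $f'$ vertically from the real axis and use $\re f'\ge0$, which holds because $\re\arccos\le\pi$. The remaining points of $\Omega_+$ lie within $3\xi$ of $\pm1$. Those near $1$ were treated above, once $3\xi\le r_0$. Those near $-1$ have $\arg(1+z)=\pi/2+O(\xi)$. For them, $f(z)=\frac23\nu(1+z)^{3/2}(1+O(\xi))$ has argument $3\pi/4+O(\xi)$.
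\end{proof}

Fix this $\xi$. Equation~\eqref{eq:F} is a convex combination. By induction, every $F_v$ therefore maps $\Omega_+$ into itself and is $1$-Lipschitz there. The functions $F_v$ and $T$ are continuous on $\Omega$ and analytic in its interior. Indeed, a nonconstant $F_v$ is an open map, so it does not send an interior point to $\pm1$.

Integrating $|f''(z)|=1/(\pi|1-z^2|^{1/2})$ along segments shows that $f'$ is $\frac12$-H\"older on $\Omega_+$. The sum in~\eqref{eq:T} has $n$ terms, each with at most $L$ factors. The factors $f'(F_{V_r})$ are bounded by $1$, and $F_{V_t}$ is bounded by $2$. So every architecture of depth at most $L$ satisfies
\begin{equation}\label{eq:holder}
|T(z)-T(\pm1)|\lesssim DL\,|z\mp1|^{1/2}\qquad(z\in\Omega).
\end{equation}

The next lemma is a form of the transfer theorem of~\cite{flajolet}.

\begin{lemma}\label{lem:transfer}
Let $\varphi$ be continuous on $\Omega$ and analytic in its interior. Suppose that $|\varphi(z)-\varphi(\pm1)|\le A|z\mp1|^\theta$ on $\Omega$ for both signs, where $\theta\in\{\frac12,1\}$. Then $|[z^k]\varphi|\lesssim Ak^{-1-\theta}$ for $k\ge2$.
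\end{lemma}

\begin{proof}
Subtract the affine function that agrees with $\varphi$ at $\pm1$. Its slope is at most $A$ in modulus. Consider a point of $\partial\Omega$ at arc length $x$ from the nearer of $\pm1$. There the remainder is $O(Ax^\theta)$, and $|z|^2=1+2\xi|\im z|\ge e^{2cx}$. Cauchy's formula bounds the coefficient by $CA\int_0^\infty x^\theta e^{-ckx}dx$.
\end{proof}

\subsection{Completing the proof}

\paragraph{Upper bound.} By~\eqref{eq:holder} and Lemma~\ref{lem:transfer}, $h_G$ satisfies (U); the case $k=1$ is trivial. Lemmas~\ref{lem:compare} and~\ref{lem:R} give $\lmin(h_G[\cX])\lesssim\lmin(R_L[\cX])$.

\paragraph{Lower bound for a chain.} Let $\ell=\lceil L/2\rceil\ge4$. The chain of depth $\ell$ has the kernel
\[
T_\ell(z)=\sum_{i=0}^{\ell-1}f^i(z)\prod_{r=i}^{\ell-2}f'(f^r(z)).
\]
Put $b=\prod_{r=1}^{\ell-2}f'(f^r(-1))\in[0,1]$. We claim that, on $\Omega$,
\begin{align}
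T_\ell(z)&=T_\ell(1)-\nu\tbinom\ell2(1-z)^{1/2}+O(\ell^3|1-z|),\label{eq:plus}\\
T_\ell(z)&=T_\ell(-1)-\nu b\,(1+z)^{1/2}+O(\ell^3|1+z|).\label{eq:minus}
\end{align}
At distance at least $c/\ell^2$ from the point of expansion, each claim follows from~\eqref{eq:holder}. So we may assume that $z$ is within $c/\ell^2$ of that point, with $c$ small.

Near $1$, we have $|1-f^r(z)|\le|1-z|$. Then~\eqref{eq:exp} gives $1-f^r(z)=(1-z)(1+O(\ell|1-z|^{1/2}))$, and hence
\[
f'(f^r(z))=1-\nu(1-z)^{1/2}+O(\ell|1-z|).
\]
The $i$-th term of $T_\ell$ is therefore $1-(\ell-1-i)\nu(1-z)^{1/2}+O(\ell^2|1-z|)$. Summing over $i$ gives~\eqref{eq:plus}.

Near $-1$, Lemma~\ref{lem:chain} gives $f^r(-1)=f^{r-1}(0)\in[0,1-c'/\ell^2]$ for $1\le r<\ell$. So $|f''|\lesssim\ell$ on the segment from $f^r(-1)$ to $f^r(z)$, whose length is at most $|1+z|$. Every factor in $T_\ell$ other than $f'(z)$ thus differs from its value at $-1$ by $O(\ell|1+z|)$. The factor $f'(z)=\nu(1+z)^{1/2}+O(|1+z|)$ occurs only in the term $i=0$. This gives~\eqref{eq:minus}.

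Apply Lemma~\ref{lem:transfer} with $\theta=1$ and $A=C\ell^3$ to $T_\ell+\nu\binom\ell2(1-z)^{1/2}+\nu b(1+z)^{1/2}$. We obtain
\[
[z^k]T_\ell=\nu\Big(\tbinom\ell2+(-1)^kb\Big)\big|[z^k]\sqrt{1-z}\big|+O(\ell^3k^{-2}).
\]
Since $|[z^k]\sqrt{1-z}|\asymp k^{-3/2}$, the function $T_\ell/\ell$ satisfies (L). Lemmas~\ref{lem:compare} and~\ref{lem:R} give $\lmin(T_\ell[\cX])\gtrsim L\,\lmin(R_L[\cX])$.

\paragraph{Lower bound for a ladder.} In a ladder, $\alpha_t=\epsilon_t$ and $\beta_t=0$ for $t<L$. The positions from $t_0=\lfloor L/2\rfloor+1$ to $L$ form a chain of depth $\ell$. The walk reaches this chain with probability $P=\prod_t(1-\epsilon_t)\ge\frac12$. In particular,
\begin{equation}\label{eq:D}
L/2\le D\le L.
\end{equation}
The terms with $t\ge t_0$ in~\eqref{eq:T} add up to $P\Psi T_\ell$, where $\Psi=\prod_{r=2}^{t_0}f'(F_r)$ is a generating function. The other terms give positive semidefinite matrices. By~\eqref{eq:schur}, $\lmin(T[\cX])\ge\frac12\lmin(T_\ell[\cX])$. Dividing by $D$ completes the proof. \qed

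\section{Proof of Lemma~\ref{lem:attain}}

In any ladder, for $1\le t'<t<L$ and $z\in[-1,1]$,
\begin{equation}\label{eq:decay}
\prod_{r=t'+1}^tf'(F_r(z))\le C_0\big(1+(t-t')\sqrt{\epsilon_t}\,\delta(z)\big)^{-3}.
\end{equation}
To see this, note that $F_t(z)\le z':=1-\epsilon_t\delta(z)^2\in[0,1]$. Also $z\le f(F_{r+1}(z))$, so $F_r\le f(F_{r+1})$. Hence $F_r(z)\le f^{t-r}(z')$ for $r\le t$, and Lemma~\ref{lem:chain} gives~\eqref{eq:decay}. Moreover,~\eqref{eq:T} and~\eqref{eq:D} give
\begin{equation}\label{eq:sum}
|h_G(z)|\le\frac2L\sum_{t=1}^L\prod_{r=2}^tf'(F_r(z)).
\end{equation}

Let $j=j(z)$. Since $|h_G|\le1$, it suffices to prove $|h_G(z)|\lesssim\tau_j/L$. This is trivial if $j=J$ or $\tau_j=\infty$. Otherwise $\delta(z)>2^{-j-1}$. For $4\tau_j\le t\le L$, choose a power of two $t_*\in(t/4,t/2]$. Then $t_*>\tau_j\ge1$ and $t_*\le L/2$, so the hypothesis gives
\[
(t_*-1)\sqrt{\epsilon_{t_*}}\,\delta(z)\gtrsim2^{-j}\sqrt{t\,\omega_j\tau_j}=\sqrt{t/\tau_j}.
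\]
By~\eqref{eq:decay}, the $t$-th product in~\eqref{eq:sum} is $\lesssim(t/\tau_j)^{-3/2}$. The products with $t<4\tau_j$ are at most one. So the sum is $\lesssim\tau_j$. \qed

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By the definition of $j(z)$, we have $R_L(z)\asymp2^{j(z)}/L$ on $[-1,1]$. So $M_\omega\gtrsim R_L$ for every $\omega$, and Theorem~\ref{thm:main}(i) gives $\kappa_L^*\gtrsim\kappa_R$.

A uniform ladder satisfies the hypothesis of Lemma~\ref{lem:attain} with $\omega_j=1/(J+1)$. Thus $|h_{G^\star}|\lesssim\sqrt J\,R_L$. Together with Lemma~\ref{lem:min}, this gives the upper bound.

For the converse, take $\omega$ from Theorem~\ref{thm:main}(i). Some $j\le J/2$ has $\omega_j\le2/J$. Let $\cX$ consist of $L$ points with all pairwise inner products equal to $z=1-4^{-j}$. Since $2^j\sqrt J\le L$, we have $M_\omega(z)\gtrsim2^j\sqrt J/L$, so $\lmax(M_\omega[\cX])\gtrsim2^j\sqrt J$. The point mass $\omega'$ at $j$ has $\lmax(M_{\omega'}[\cX])\le1+2^j$. Theorem~\ref{thm:main} now gives $\kappa(G,\cX)\gtrsim\sqrt J\,\kappa(G_{\omega'},\cX)$.
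\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\emph{Lower bound.} Take $N$ points with all pairwise inner products equal to $z=1-\Delta^2$. Then $\kappa-1=Nh_G(z)/(1-h_G(z))\ge Nh_G(z)$. We show that every possible trajectory of the walk satisfies
\begin{equation}\label{eq:pathwise}
S(z)\gtrsim n\,(1+n\Delta)^{-1+4^{-s}}.
\end{equation}
Since $n\le L$ and $1+L\Delta\asymp L\Delta$, Lemma~\ref{lem:basic} then gives $h_G(z)\gtrsim(L\Delta)^{-1+4^{-s}}$, as required.

Each step of the walk corresponds to a path from $V_{t+1}$ to $V_t$, made of one layer followed by skips. If no node of this path after $V_{t+1}$ is a merge, then $F_{V_t}=f\circ F_{V_{t+1}}$. These paths join into a single path, so at most $s$ steps violate this identity. Cutting at those steps divides $\{1,\dots,n\}$ into consecutive blocks of sizes $k_0,\dots,k_{s'}$, with $s'\le s$.

In a block of size $k$, the successive values $F_{V_t}(z)$ are at least $f^{k-1}(z),\dots,f(z),z$. By Lemma~\ref{lem:chain}, the product of the factors $f'(F_{V_t}(z))$ over the whole block is at least $1/(C_1(1+k\Delta)^3)$, with $C_1\ge1$. Over its first $\lceil k/2\rceil$ entries, the product is
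\[
\gtrsim\Big(\frac{1+\lfloor k/2\rfloor\Delta}{1+k\Delta}\Big)^3\gtrsim1.
\]
Therefore
\[
S(z)\gtrsim\sum_i\frac{k_i}{Q_i},\qquad Q_i=\prod_{r<i}C_1(1+k_r\Delta)^3.
\]
Put $Y=1+\Delta S(z)$. Then $1+k_i\Delta\le C_2YQ_i$ for some absolute $C_2\ge2$. The numbers $U_i=C_1C_2YQ_i$ satisfy $U_{i+1}=C_1(1+k_i\Delta)^3U_i\le U_i^4$. Hence
\[
1+n\Delta\le\sum_{i\le s'}U_i\le2(C_1C_2Y)^{4^s},\qquad\text{so}\qquad Y\gtrsim(1+n\Delta)^{4^{-s}}.
\]
We also have $S(z)\ge\sum_{t\le n}e^{-Ct\Delta}\gtrsim\min\{n,1/\Delta\}$. If $n\Delta\le1$, this proves~\eqref{eq:pathwise} directly. If $n\Delta>1$, it shows that $\Delta S(z)\gtrsim Y$, and~\eqref{eq:pathwise} follows from the bound on $Y$.

\emph{Upper bound.} Let $\Lambda=(1+L\Delta)^{4^{-s}}$, and let $A\ge2$ be a large absolute constant. Put $t_0=1$ and
\[
y_i=A2^i\Lambda^{4^{i-1}}/\Delta,\qquad t_i=\lceil y_i\rceil\qquad(i\ge1).
\]
Let $s'$ be the largest $i\le s$ with $t_i\le L/2$. Since $y_{s+1}\ge L$, we have $L\le2t_{s'+1}$ in all cases. Use the ladder with $\epsilon_{t_i}=4^{-i}$ for $1\le i\le s'$.

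Let $z\le1-\Delta^2$. We have $t_i-t_{i-1}\ge y_i/4$. By~\eqref{eq:decay}, for $i\le s'$ the product over $(t_{i-1},t_i]$ is at most
\[
64C_0A^{-3}\Lambda^{-3\cdot4^{i-1}}\le\tfrac14\Lambda^{-3\cdot4^{i-1}}.
\]
So the product over $(1,t_{i-1}]$ is at most $4^{1-i}\Lambda^{1-4^{i-1}}$. Now~\eqref{eq:sum} gives
\[
|h_G(z)|\lesssim\frac1L\sum_{i=1}^{s'+1}t_i\,4^{1-i}\Lambda^{1-4^{i-1}}\lesssim\frac{\Lambda}{L\Delta}.
\]
By Gershgorin's theorem, $\lmax(h_G[\cX])-\lmin(h_G[\cX])\lesssim N\Lambda/(L\Delta)$. Lemmas~\ref{lem:min} and~\ref{lem:R} give $\lmin(h_G[\cX])\gtrsim1$. Dividing completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
The matrix $h_G[\cX]$ has unit diagonal and dominates $h_G(0)\bm1\bm1^\top$. So $\kappa\ge Nh_G(0)$. Suppose $G$ has $b$ cells. Its depth is at most $rb$, where $r\ge1$ depends only on $\mathcal F$.

Consider the probability that the walk crosses exactly a given set of layers and stops at the input. By the proof of Lemma~\ref{lem:walk}, it equals $W^2/q_H$, where $W$ is the total weight of the input--output paths that use exactly those layers. This weight factors over the cells. Conditionally on $\cI$, the sets of layers crossed in different cells are therefore independent. Each is nonempty with probability at least some $p>0$ that depends only on $\mathcal F$.

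If $pb<4$, Lemma~\ref{lem:basic} gives $h_G(0)\ge1/(\pi rb)\gtrsim p/r$. Otherwise let $k=\lfloor pb/4\rfloor$. The Chernoff bound gives $\Prob(n\le2k\mid\cI)\le e^{-pb/8}\le e^{-k/2}$. Hence $k\sqrt{d_k^\circ/d_k}\le k^{3/2}e^{-k/4}\lesssim1$. Lemma~\ref{lem:short} now gives $h_G(0)\gtrsim d_k/D\ge k/(rb)\gtrsim p/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mirror}]
Let $k=\lceil L^{1/4}\rceil$. The kernel $T$ of $G_1$ is that of the ladder with $\epsilon_k=\frac12$. By~\eqref{eq:decay} and~\eqref{eq:sum}, $h_{G_1}(0)\lesssim k/L+k^{-3}\lesssim L^{-3/4}$. So $\lmax(h_{G_1}[\cX])\lesssim L^{1/4}$. Lemmas~\ref{lem:min} and~\ref{lem:R} give $\lmin(h_{G_1}[\cX])\gtrsim1$.

In $G_2$, the output is the sum of two layer outputs with limiting norm one, so $q_H=2+2/\pi$. With probability $1/q_H$, the walk crosses the last layer and then follows a plain chain of $L-1$ nodes. The block estimate in the proof of Theorem~\ref{thm:sparse} gives $S(0)\gtrsim L$ on this event. By Lemma~\ref{lem:basic}, $h_{G_2}(0)\gtrsim1$. Hence $\kappa(G_2,\cX)\ge Nh_{G_2}(0)\gtrsim L$.
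\end{proof}

\end{document}
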